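\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}

\title{Mode estimation without mode observability:\\ an exact recovery criterion for jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
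\maketitle

\begin{abstract}
We determine when the mode sequence of a Markov jump linear system can be recovered from its inputs and noise-free outputs. The system matrices and the graph of possible transitions are known, the chain is ergodic, and the input carries an arbitrarily small random dither. The initial state is unknown, and the transition matrix is only known to lie in a given compact set. Every such system obeys a dichotomy. Either maximum likelihood misclassifies only $O(\log t)$ of the first $t$ modes, or every estimator, with any inputs, misclassifies a positive fraction on average for some initial condition and some matrix in the set. The second case occurs exactly when one of two obstructions is present, which we call twins and shadows. If every mode can persist, and one mode is controllable, observable and has a transfer function of its own, then almost every transition matrix has no shadow. For these matrices, the modes can be recovered without knowing the transition probabilities if and only if there are no twins. No dwell time or mode observability is needed. Simple tests rule out twins in common classes of systems with invertible dynamics, but their existence is undecidable in general.
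\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
Markov jump linear systems model plants whose dynamics change abruptly, for instance through faults or lost packets \cite{costa}. When the active mode is not measured, it must be inferred from the outputs, both to monitor the plant and to learn its switching probabilities.

Schuurmans and Patrinos \cite{source} proposed an observer that lists the mode sequences consistent with the recent data and accepts the modes on which the whole list agrees. The accepted transitions are then used for distributionally robust control. Their analysis assumes \emph{weak mode observability}: for generic inputs, a window of some fixed length always determines the modes in its interior. They argue that this is the least one can ask of a system, and they point out that it may be intractable to verify. Yet their observer succeeds on an example for which they could not verify it.

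This leaves open the basic question: for which systems can the modes be recovered? Mode observability asks that every wrong sequence be contradicted by the data. Under Markov switching, it is enough that wrong sequences be improbable. We show that this difference matters even when the transition probabilities are unknown, and we find the exact condition.

\subsection{Related work}
The growth of the number of mode hypotheses has been a concern since \cite{ackerson}. For noise-free measurements, there are two main ways to contain it. The rank tests of \cite{vidal,elhamifar} are inexpensive, but require a minimum dwell time between switches. Data-driven mode detection has likewise been developed for slow switching \cite{eising}. The discernibility conditions of \cite{babaali,alessandri,baglietto,halimi}, on which \cite{source} builds, permit arbitrary switching, but must hold for all relevant pairs of sequences in a window. Neither approach uses the statistics of the switching. Identifiability results for latent switching models \cite{allman,balsells} do use them, but concern the model parameters rather than the realized sequence.

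The closest ideas come from symbolic dynamics. A sliding block code on an irreducible shift of finite type is finite-to-one precisely when it has no ``diamond'', and its fibers are studied through ``magic words'' \cite{hedlund,lind}. Our twins and markers are modeled on these notions. The measures that share an image under such a code are described in \cite{yoo}, and weights of periodic orbits are classical invariants of Markov chains \cite{marcus}. That an observer may become asymptotically sure without ever being certain is known for finite-state sources with known law \cite{travers}. These results do not apply directly here, because the impulse response of a jump linear system can have unbounded memory and take infinitely many values. We also borrow the Bhattacharyya bound on error events from convolutional coding \cite{viterbi}, and minimum entropy decoding from \cite{csiszar}.

\subsection{Contributions}
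We assume known system matrices, a known transition graph, an ergodic chain and a dithered input. Unless stated otherwise, there is no noise.

Our main contribution is a necessary and sufficient condition for mode recovery (Theorem~\ref{thm:main}). It requires no controllability, observability or stability, and it allows any compact set of candidate transition matrices. When it holds, maximum likelihood makes $O(\log t)$ errors and the list of consistent sequences grows polynomially. When it fails, linearly many errors are unavoidable in the worst case over initial conditions and candidates.

Second, suppose that every mode can persist and that one mode is controllable, observable and has a transfer function of its own. We prove that for almost every transition matrix, even if it is unknown, the condition reduces to the absence of twins (Theorem~\ref{thm:shadow}). Twins are two finite sequences that can be exchanged in any context without changing the impulse response. This result covers systems whose data never exclude any mode at any time.

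Finally, we give simple sufficient tests for the absence of twins when the dynamics are invertible, and show that no complete test exists. Under the recovery condition, the error rate can be made to vanish as a small noise is removed, and the transition matrix is learned asymptotically as accurately as with measured modes.

\subsection{Notation}
For a sequence $w$, we write $w_{[s,t)}=(w_s,\dots,w_{t-1})$. Concatenation is denoted by juxtaposition, and $i^k$ consists of $k$ copies of $i$. The Hamming distance is $\Delta(w,w')$. For a matrix $X$, we write $X^\dagger$ for its pseudo-inverse, $\rho(X)$ for its spectral radius and $\|X\|$ for the sum of the absolute values of its entries.

\section{Preliminaries and problem statement}
Let $\cG$ be a strongly connected, aperiodic directed graph on $W=\{1,\dots,d\}$, with $d\ge2$. It lists the possible transitions and may be complete. A \emph{path} is a finite or infinite walk in $\cG$. Let $\cS$ be the polytope of stochastic matrices that vanish outside the edges of $\cG$. We call $P\in\cS$ \emph{positive} if it is positive on every edge. ``Almost every'' refers to Lebesgue measure on $\cS$. For a finite path $w$ and $Q\in\cS$, put $Q(w)=\prod_s Q_{w_s w_{s+1}}$.

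We consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t,\qquad y_t=C_{\theta_t}x_t,
\end{equation}
with $x_t\in\R^n$ and unknown $x_0$. The modes $\theta_t$ form a Markov chain with a positive transition matrix $P$. The estimator knows a compact set $\cP\subseteq\cS$ containing $P$. The extreme cases are $\cP=\{P\}$ and $\cP=\cS$. From $y_{[0,t)}$ and $u_{[0,t)}$, it produces an estimate $\hat\theta^t\in W^t$, with error
\[
\err_t=\Delta(\hat\theta^t,\theta_{[0,t)}).
\]
As suggested in \cite{source}, a small random signal is added to the control.

\begin{assumption}\label{as:dither}
The input is $u_t=\kappa_t(y_{[0,t+1)},u_{[0,t)})+e_t$, where the $\kappa_t$ are arbitrary measurable maps. The vectors $e_t$ have densities and are independent of each other and of $(x_0,\theta)$.
\end{assumption}

Along a path $w$ of length $k$, the final state and the stacked outputs are
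\[
x_k=\Phi(w)x_0+R(w)u,\qquad y=O(w)x_0+G(w)u .
\]
Here $\Phi(w)=A_{w_{k-1}}\cdots A_{w_0}$, and the other matrices have blocks
\begin{align*}
O(w)_t&=C_{w_t}\Phi(w_{[0,t)}),\qquad R(w)_s=\Phi(w_{[s+1,k)})B_{w_s},\\
G(w)_{ts}&=C_{w_t}\Phi(w_{[s+1,t)})B_{w_s}\quad(s<t),
\end{align*}
with $G(w)_{ts}=0$ for $s\ge t$.

\subsection{Equivalent paths and markers}
Two paths of equal length are \emph{equivalent}, written $w\sim w'$, if $G(w)=G(w')$. Their restrictions to any interval are then equivalent too. Infinite paths are equivalent if all their prefixes are.

Equivalence cannot in general be checked on short windows. The following notion provides places where a path can nevertheless be cut. For a path $ab$ with $a,b$ nonempty, let $H(a,b)=O(b)R(a)$. This is the block of $G(ab)$ that maps inputs during $a$ to outputs during $b$. Its rank is at most $n$.

\begin{definition}[Marker]
A \emph{marker} is a path $m=ab$ for which $\rank H(a,b)$ is maximal over all paths and all such splittings.
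\end{definition}

Every system has a marker. We fix one, denote its length by $L$, and let $\Gamma=\{v: v\sim m\}$. If mode $1$ has a loop in $\cG$ and is controllable and observable, then $\rank H(1^n,1^n)=n$, and we take $m=1^{2n}$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $v,v'\in\Gamma$. If $pv\sim p'v'$ and $vq\sim v'q'$, then $pvq\sim p'v'q'$.
\end{lemma}
\begin{proof}
Split $v=\tilde a\tilde b$ at the same position as $m=ab$. Since $v\sim m$,
\[
H(p\tilde a,\tilde bq)=\begin{bmatrix}X&H\\ Z&Y\end{bmatrix},\qquad H=H(a,b),
\]
where $X$ is a block of $G(pv)$ and $Y$ is a block of $G(vq)$. By maximality, this matrix has the same rank as $H$, so $Z=YH^\dagger X$. The block $Z$ maps inputs during $p$ to outputs during $q$. It is the only part of $G(pvq)$ below the diagonal that belongs to neither $G(pv)$ nor $G(vq)$. These two matrices therefore determine $G(pvq)$, and the same formula applies to $p'v'q'$.
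\end{proof}

\subsection{Twins and shadows}
\begin{definition}[Twins]
Two distinct paths $w,w'$ with the same length, first mode and last mode are \emph{twins} if $pwq\sim pw'q$ whenever $pwq$ is a path.
\end{definition}

\begin{lemma}\label{lem:unique}
Suppose there are no twins. If $w\sim w'$, both begin with the same element of $\Gamma$, and both end with the same element of $\Gamma$, then $w=w'$.
\end{lemma}
\begin{proof}
Let $v$ be the common prefix and $\tilde v$ the common suffix. Gluing $pv\sim pv$ to $w\sim w'$ gives $pw\sim pw'$. Gluing this to $\tilde vq\sim\tilde vq$ gives $pwq\sim pw'q$. If $w$ and $w'$ were distinct, they would be twins.
\end{proof}

Twins are a local obstruction that does not involve probabilities. The second obstruction is global and statistical. For an infinite path with $\theta_{s+k}=\theta_s$ for all $s\ge0$, let
\[
\bar Q(\theta)=Q(\theta_{[0,k+1)})^{1/k}
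\]
be its probability per step. We call such paths \emph{periodic}.

\begin{definition}[Shadow]
A matrix $Q\in\cS$ \emph{shadows} $P$ if, for every periodic path $\theta$ containing $m$, there is a periodic path $\theta'\ne\theta$ with
\[
\theta'\sim\theta\qquad\text{and}\qquad\bar Q(\theta')=\bar P(\theta).
\]
The periods may differ, and $Q=P$ is allowed.
\end{definition}

A single periodic path without such a partner suffices to rule out $Q$.

\begin{remark}
Equivalent paths produce the same outputs from the zero state under every input. In a weakly mode observable system they can therefore differ only near their ends. Such a system has neither twins nor shadows.
\end{remark}

\section{Online mode estimation}
\subsection{Consistent mode sequences}
Let $\Theta_t$ be the set of paths $w$ of length $t$ such that
\[
y_{[0,t)}-G(w)u_{[0,t)}\in\im O(w).
\]
As in \cite{source}, it is computed recursively, by extending each element of $\Theta_{t-1}$ by one mode and testing the result. We select
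\begin{equation}\label{eq:ml}
\hat\theta^t\in\operatorname*{arg\,max}_{w\in\Theta_t}\ \max_{Q\in\cP}Q(w).
\end{equation}
For $\cP=\cS$, this is a consistent path of least empirical conditional entropy. The estimator needs no marker, window length or offline search.

For the analysis, we replace $\Theta_t$ by a set that depends only on the true path. For a finite path $\theta$, let $\Xi(\theta)$ consist of the paths $w$ of the same length with
\[
\im\big(G(w)-G(\theta)\big)\subseteq\im O(w).
\]

\begin{lemma}\label{lem:budget}
(i) Under Assumption~\ref{as:dither}, almost surely $\theta_{[0,t)}\in\Theta_t\subseteq\Xi(\theta_{[0,t)})$ for all $t$.

(ii) If $w\in\Xi(\theta)$, there is a set of at most $n$ instants such that $w$ and $\theta$ are equivalent on every interval avoiding it.
\end{lemma}
\begin{proof}
(i) The true path is consistent. Condition on $x_0$ and on the true path $\theta$ of length $t$, and let $w\notin\Xi(\theta)$. There is a unit row vector $z$ with $zO(w)=0$ and $f=z(G(\theta)-G(w))\ne0$. If $w$ is consistent, then
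\begin{equation}\label{eq:hyper}
f\,u_{[0,t)}+zO(\theta)x_0=0 .
\end{equation}
Let $f_s$ be the last nonzero block of $f$. Given also $e_{[0,s)}$, the left side is $f_se_s$ plus a constant. Hence \eqref{eq:hyper} has probability zero. There are countably many pairs $(w,\theta)$.

(ii) Take the instants $s$ at which $\rank O(w_{[0,s+1)})>\rank O(w_{[0,s)})$. If $[s,s')$ avoids them, then $\ker O(w_{[0,s)})=\ker O(w_{[0,s')})$. For $u$ supported in $[s,s')$, write $(G(w)-G(\theta))u=O(w)x$. The left side vanishes on $[0,s)$, so $x$ lies in this kernel. Both sides therefore vanish on $[0,s')$.
\end{proof}

\subsection{The recovery criterion}
\begin{theorem}\label{thm:main}
Let $\cP\subseteq\cS$ be compact and let $P\in\cP$ be positive.

(i) Suppose there are no twins and no $Q\in\cP$ shadows $P$. Under Assumption~\ref{as:dither}, the estimator \eqref{eq:ml} satisfies
\[
\prob_P\big[\err_t\le\gamma\log(t/\beta),\ |\Theta_t|\le(t/\beta)^\gamma\big]\ge1-\beta
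\]
for all $t\ge2$ and $\beta\in(0,1)$. The constant $\gamma$ depends only on the system, $\cG$, $P$ and $\cP$.

(ii) Otherwise, let $Q=P$ if there are twins, and let $Q\in\cP$ be a shadow of $P$ if there are none. Let $x_0=0$ and let $\theta_0$ be uniform. There is $c>0$ such that, for all large $t$, every causal input policy and every estimator, possibly randomized, satisfy
\[
\E_P[\err_t]+\E_Q[\err_t]\ge ct .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

With $\beta=t^{-2}$, part (i) and the Borel--Cantelli lemma show that, almost surely, $\err_t=O(\log t)$ and the list grows polynomially.

The idea behind part (i) is as follows. Lemma~\ref{lem:glue} lets us follow a competing path from one occurrence of $m$ to the next by recording only an element of the finite set $\Gamma$. The likelihood ratios of the competitors then form a product of independent random matrices. A martingale argument shows that these ratios decay exponentially unless there is a shadow.

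\subsection{Ruling out shadows}
The definition of a shadow involves infinitely many periodic paths. Conditions on a single mode are enough to make shadows exceptional.

\begin{theorem}\label{thm:shadow}
Suppose that every mode has a loop in $\cG$ and that mode $1$ is controllable and observable.

(i) Almost every $P$ does not shadow itself. The same holds for every positive $P$ in which $P_{11}$ exceeds all other entries.

(ii) If, in addition, no other mode has the transfer function $C_1(zI-A_1)^{-1}B_1$, then almost every $P$ has no shadow in $\cS$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The difficulty in part (ii) is that a rapidly switching path may reproduce the impulse response of mode $1$ exactly, and $Q$ is free to make that path likely. We show that a shadow of a generic $P$ induces an entropy-preserving linear map on transition frequencies. Such a map must send constant paths to constant paths. Combining the two theorems gives the following.

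\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:shadow}(ii), the following holds for almost every $P$. If there are no twins, then under Assumption~\ref{as:dither} the estimator \eqref{eq:ml} with $\cP=\cS$ has $\err_t=O(\log t)$ almost surely. If there are twins, then for $x_0=0$ and uniform $\theta_0$, the expected error grows linearly for every input policy and estimator, even if $P$ is known.
\end{corollary}

\subsection{Ruling out twins}
\begin{proposition}\label{prop:twins}
(i) Let mode $1$ have a loop and be controllable and observable, and let all $A_i$ be invertible. There are no twins if the $B_i$ are pairwise distinct, if the $C_i$ are pairwise distinct, or if $C_i=C$ for all $i$ and the $CA_i$ are pairwise distinct.

(ii) The existence of twins is undecidable, even for integer systems with $n=3$ and complete $\cG$ that satisfy the hypotheses of Theorem~\ref{thm:shadow}(ii).
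\end{proposition}
\begin{proof}
Write $M(w)=(\Phi(w),R(w),O(w),G(w))$. The matrix $G(pwq)$ depends on $w$ through the blocks
\[
G(w),\quad O(w)R(p),\quad O(q)R(w),\quad O(q)\Phi(w)R(p).
\]
Twins thus have the same $M$ whenever $p,q$ can be chosen with $R(p)$ surjective and $O(q)$ injective.

(i) This is achieved by letting $p$ begin with $1^n$ and $q$ end with $1^n$. Let $i\ne j$ be the modes at the first instant where two twins differ. Comparing their matrices $O$ and cancelling the invertible factor from the common prefix gives $C_i=C_j$. For a common $C$, the next block row gives $CA_i=CA_j$. Comparing $R$ at the last instant where they differ shows that two distinct modes have the same $B$.

(ii) It is undecidable whether given $3\times3$ integer matrices $F_2,\dots,F_d$ generate their semigroup freely \cite{klarner}. We may assume $d\ge3$. Let $(A_1,B_1,C_1)=(0,I,I)$ and $(A_i,B_i,C_i)=(F_i,0,0)$ for $i\ge2$. Taking $p=q=1$ shows that twins have the same $M$.

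Suppose the generators are free, so that no product vanishes. The nonzero blocks of $O(w)$ and $G(w)$ locate the occurrences of mode $1$ in $w$. Moreover, $M(w)$ contains the product over each stretch before, between and after them. Hence $M(w)$ determines $w$, and there are no twins.

Suppose instead that $\Phi(w)=\Phi(w')$ for distinct $w,w'$ over $\{2,\dots,d\}$. For some $j\ge2$, the paths $wjw'$ and $w'jw$ are distinct. They have the same $M$, so adding mode $1$ at both ends yields twins.
\end{proof}

By Corollary~\ref{cor:main}, no algorithm can decide for all systems whether the modes are recoverable for almost every $P$. The estimator \eqref{eq:ml} does not need such a decision.

\subsection{Small noise}
Add $\sigma\eta_t$ to the state equation and $\sigma\nu_t$ to the output equation in \eqref{eq:sys}, where $\eta_t,\nu_t$ have uniformly bounded second moments. On consecutive windows of length $T$, apply \eqref{eq:ml} to the paths $w$ for which $y-G(w)u$ lies within $\sqrt\sigma$ of $\im O(w)$. If there are none, return any path.

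\begin{corollary}\label{cor:noise}
Assume the hypotheses of Theorem~\ref{thm:main}(i), with $e_t$ identically distributed and independent of $(x_0,\theta,\eta,\nu)$. For each $\varepsilon>0$, there are $T$ and $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, the expected fraction of errors in every window is at most $\varepsilon$. This holds for every initial state and feedback law.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Conversely, the lower bound of Theorem~\ref{thm:main}(ii) persists under independent measurement noise, since a randomized policy and estimator could add this noise themselves.

\section{Data-driven ambiguity sets}
Let $\hat P_t$ be the empirical transition matrix of $\hat\theta^t$, and let $\tilde P_t$ be that of the true modes. Define the polytope
\[
\mathcal A_t=\Big\{Q\in\cS:\ \max_i\textstyle\sum_j|Q_{ij}-\hat P_{t,ij}|\le\sqrt{\log t/t}\Big\}.
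\]

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}(i), almost surely $\|\hat P_t-\tilde P_t\|=O(\log t/t)$, and $P\in\mathcal A_t$ for all large $t$.
\end{corollary}
\begin{proof}
A wrong mode affects at most two transitions, so the transition counts differ by $O(\log t)$. By ergodicity, the number of visits to each mode grows linearly, which gives the first claim. The law of the iterated logarithm gives $\|\tilde P_t-P\|=O(\sqrt{\log\log t/t})$, and the second claim follows.
\end{proof}

In particular, $\sqrt t(\hat P_t-P)$ has the same limit law as with measured modes. The sets $\mathcal A_t$ have the form used for synthesis in \cite{source}. From some random time on, any gain certified over $\mathcal A_t$ would, if held fixed, stabilize the true system in mean square. We make no stability claim for the loop in which the gain keeps changing.

\section{Illustrative examples}
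In all examples, $\cG$ is complete.

\subsection{Recovery when no mode is ever excluded}
Let $U$ be the planar rotation by $2\pi/3$, and take $A_i=0$ and $B_i=C_i=U^i$ for $i=1,2,3$. Then
\[
y_{t+1}=U^{\theta_t+\theta_{t+1}}u_t .
\]
The paths equivalent to $\theta$ are $\theta_t+(-1)^tk$ modulo $3$, for $k=0,1,2$. Whatever the input, all three are consistent with the data, and at each instant they take all three values. An observer that waits for agreement among the consistent paths never returns a mode.

There are no twins, since a common first mode forces $k=0$. Each mode is controllable and observable, and the transfer functions $U^{2i}/z$ are distinct. By Corollary~\ref{cor:main}, for almost every $P$, the estimator \eqref{eq:ml} recovers all but $O(\log t)$ modes without knowing $P$. The exceptional set is not empty, as the uniform matrix shadows itself.

\subsection{The example of Schuurmans and Patrinos}
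The first example in \cite{source} has
\[
A_1=\begin{bmatrix}0.45&0\\0&0.4\end{bmatrix},\qquad
A_2=\begin{bmatrix}0.25&-0.2\\0.04&0.4\end{bmatrix},
\]
with common $B=[0.3\ \ 0.4]^\top$ and $C=[2\ \ 1]$. It is reported there to fail the test for weak mode observability up to index $15$. In fact, it is not weakly mode observable at any index. Take two paths that differ only at time $s$. For any input, some common initial state gives $x_s=0$, and the two trajectories then coincide.

On the other hand, $CA_1B=0.43$ and $CA_2B=0.162$, so $G(w)$ determines all interior modes of $w$. There are neither twins nor shadows, and Theorem~\ref{thm:main}(i) applies to every positive $P$.

\subsection{The two obstructions}
Consider the scalar modes $(A_i,B_i,C_i)=(1,1,1)$, $(2,2,1)$ and $(\frac12,1,\frac12)$. They are controllable and observable, with distinct poles. However, $M(1,1)=M(2,3)$, so $(1,1,1,1)$ and $(1,2,3,1)$ are twins. Recovery fails for every positive $P$.

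The scalar modes $(0,1,1)$ and $(0,-1,-1)$ have no twins, but share a transfer function. By Theorem~\ref{thm:shadow}(i), they can be recovered for almost every known $P$. Exchanging the two labels in $P$ produces a shadow, so the extra hypothesis in Theorem~\ref{thm:shadow}(ii) cannot be dropped.

\section{Conclusion}
For noise-free jump linear systems with known matrices and a known ergodic transition graph, twins and shadows are the only obstructions to mode recovery. In their absence, the number of errors is logarithmic, even if the data never determine a single mode with certainty. Our constants are not explicit, and the list of consistent paths can be large between occurrences of a marker. Efficient pruning, unknown transition graphs and sharp error rates at a fixed noise level remain open.

\appendices
\section{Technical lemmas}\label{app:lemmas}
Throughout this appendix, $P$ is positive and there are no twins. Put $g=|\Gamma|$.

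An \emph{excursion} is a path $w$ of length $L+\ell$, $\ell\ge1$, that begins and ends with $m$. The two occurrences may overlap. We call $\ell=\ell(w)$ its \emph{duration}. Excursions $pm$ and $mq$ combine into $pm\star mq=pmq$. Every excursion is, in a unique way, a $\star$-product of \emph{elementary} ones, which contain exactly two occurrences of $m$.

For a path $w$ of length $L+\ell$, let $Q\wt{w}$ be the product of $Q$ over its last $\ell$ transitions. Starting from an occurrence of $m$, the chain generates independent elementary excursions $\omega_1,\omega_2,\dots$ with law $P\wt{\cdot}$. Their durations have exponentially decaying tails, since the chain is finite and irreducible.

A \emph{rival} of an excursion $w$ is a path $w'\sim w$ that differs from $m$ on every window where $w$ shows $m$. On these windows, $w'$ shows elements of $\Gamma^*=\Gamma\setminus\{m\}$. Lemma~\ref{lem:unique} has two consequences:
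\begin{itemize}
\item for $v,v'\in\Gamma^*$, an excursion has at most one rival that begins with $v$ and ends with $v'$;
\item a path is a rival of at most one excursion.
\end{itemize}
Define a matrix indexed by $\Gamma^*$ through
\[
S_Q(w)_{vv'}=\big(Q\wt{w'}/P\wt{w}\big)^{1/2},
\]
where $w'$ is the rival of $w$ from $v$ to $v'$. The entry is zero if there is no such rival. If $\Gamma^*$ is empty, there are no rivals and the next two lemmas are trivial.

\begin{lemma}\label{lem:S}
For every $Q\in\cS$, we have $S_Q(w\star\tilde w)=S_Q(w)S_Q(\tilde w)$, and each entry of this product has at most one nonzero term. Moreover, for every $\ell\ge1$,
\begin{equation}\label{eq:L2}
\sum_{w:\,\ell(w)=\ell}P\wt{w}\,\|S_Q(w)\|^2\le g^4 .
\end{equation}
\end{lemma}
\begin{proof}
Each occurrence of $m$ in $w\star\tilde w$ lies in $w$ or in $\tilde w$. A rival of $w\star\tilde w$ restricts to rivals of $w$ and $\tilde w$ that agree on the shared window. Conversely, two such rivals combine into a rival by Lemma~\ref{lem:glue}. The weights multiply, and uniqueness leaves at most one term.

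For fixed $v,v'$, the sum of $P\wt{w}S_Q(w)_{vv'}^2$ over $\ell(w)=\ell$ is a sum of $Q\wt{w'}$ over distinct paths of length $L+\ell$ beginning with $v$. It is therefore at most one. The Cauchy--Schwarz inequality gives \eqref{eq:L2}.
\end{proof}

\begin{lemma}\label{lem:decay}
If no $Q\in\cP$ shadows $P$, there are $\xi>1$ and $c_1$ such that, for all $Q\in\cP$ and $\ell\ge1$,
\[
b_\ell(Q):=\sum_{w:\,\ell(w)=\ell}P\wt{w}\,\|S_Q(w)\|\le c_1\xi^{-\ell}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a spectral radius.} Let
\[
K(Q,\xi)=\E\big[\xi^{\ell(\omega_1)}S_Q(\omega_1)\big].
\]
By \eqref{eq:L2}, duration $\ell$ contributes at most $g^2\xi^\ell\,\prob[\ell(\omega_1)=\ell]^{1/2}$ in norm. Hence $K$ is finite and continuous on $\cS\times[0,\xi_0]$ for some $\xi_0>1$. Unique factorization and Lemma~\ref{lem:S} give
\begin{equation}\label{eq:gen}
\sum_{j\ge1}\|K(Q,\xi)^j\|=\sum_{\ell\ge1}\xi^\ell b_\ell(Q).
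\end{equation}
Since $\sum_{\ell(w)=\ell}P\wt{w}\le1$, inequality \eqref{eq:L2} yields $b_\ell(Q)\le g^2$. Thus \eqref{eq:gen} is finite for $\xi<1$, and by continuity $\rho(K(Q,1))\le1$.

Suppose this inequality is strict for all $Q\in\cP$. By compactness, there is $\xi>1$ with $\rho(K(Q,\xi))<1$ on $\cP$. Then $(I-K(Q,\xi))^{-1}$ is bounded on $\cP$, and \eqref{eq:gen} proves the lemma. It remains to show that $\rho(K(Q,1))=1$ implies that $Q$ shadows $P$.

\emph{Step 2: a martingale.} Choose a communicating class $\Omega\subseteq\Gamma^*$ on which $K(Q,1)$ has spectral radius one, with right Perron vector $r>0$. Let $S(w)$ be the restriction of $S_Q(w)$ to $\Omega\times\Omega$. These restrictions are still multiplicative, because a walk of positive weight between elements of $\Omega$ stays in $\Omega$. Hence
\[
X_j=\mathbf 1^\top S(\omega_1)\cdots S(\omega_j)\,r
\]
is a nonnegative martingale. It converges almost surely to a finite limit $X_\infty$.

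Let $J_t\le t+1$ be the first $j$ with $\ell(\omega_1)+\dots+\ell(\omega_j)>t$. Optional stopping gives $\E X_{J_t}=X_0>0$. H\"older's inequality and \eqref{eq:L2} give
\begin{align*}
\textstyle\sum_{\ell(w)=s}P\wt{w}\|S(w)\|^{3/2}&\le g^3,\\
\E\big[\|S(\omega_1)\|^{3/2};\,\ell(\omega_1)=\ell\big]&\le g^3\,\prob[\ell(\omega_1)=\ell]^{1/4}.
\end{align*}
Splitting according to the total duration $s$ of the first $J_t-1$ excursions, we obtain
\[
\E X_{J_t}^{3/2}\le\|r\|^{3/2}g^6\sum_{s=0}^t\ \sum_{\ell>t-s}\prob[\ell(\omega_1)=\ell]^{1/4}.
\]
This is bounded in $t$, so the $X_{J_t}$ are uniformly integrable. Therefore $\E X_\infty=X_0$, and $X_\infty>0$ with positive probability.

\emph{Step 3: no excursion contracts or expands.} We claim that
\begin{itemize}
\item[(a)] no excursion $w$ satisfies $S(w)r\le r/2$;
\item[(b)] $S(w)_{vv}\le1$ for every excursion $w$ and every $v\in\Omega$.
\end{itemize}
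An excursion violating (a) would occur infinitely often, and each occurrence would at least halve $X_j$. This forces $X_\infty=0$ almost surely.

Suppose (b) fails for $w$ and $v$. From any $v'\in\Omega$ we can reach $v$ with positive weight and then repeat $w$. So there is an excursion $w^{v'}$ with $(S(w^{v'})r)_{v'}\ge2g\,r_{v'}$. Given $\omega_1,\dots,\omega_j$, choose the index $v'$ of the largest term in
\[
X_j=\textstyle\sum_{v'}\big(\mathbf 1^\top S(\omega_1)\cdots S(\omega_j)\big)_{v'}\,r_{v'} .
\]
With conditional probability bounded away from zero, the next boundedly many elementary excursions form $w^{v'}$, and the martingale at least doubles. By the conditional Borel--Cantelli lemma, this happens infinitely often. As $X_\infty$ is finite, it must again vanish almost surely. Both claims follow from Step~2.

\emph{Step 4: the shadow.} Let $\theta$ be a periodic path containing $m$. Shifting two periodic paths by the same amount preserves equivalence, distinctness and probabilities per step. We may therefore assume that $\theta=w\star w\star\cdots$ for an excursion $w$.

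View $S(w)$ as a weighted graph on $\Omega$. By Lemma~\ref{lem:S}, each nonzero entry of $S(w)^k$ is the weight of a single walk. If every cycle had weight less than one, then $S(w)^k\to0$, contradicting (a). By (b), it follows that $(S(w)^k)_{vv}=1$ for some $k$ and $v$. The corresponding rival begins and ends with $v\ne m$. Repeating it gives a periodic path $\theta'\ne\theta$, which is equivalent to $\theta$ by Lemma~\ref{lem:glue}. The equality $(S(w)^k)_{vv}=1$ says that $\bar Q(\theta')=\bar P(\theta)$.
\end{proof}

\begin{lemma}\label{lem:good}
Suppose no $Q\in\cP$ shadows $P$. There is $\gamma$ such that, for every initial distribution, $t\ge2$ and $\beta\in(0,1)$, the path $\theta=\theta_{[0,t)}$ has the following properties with probability at least $1-\beta$:
\begin{itemize}
\item $|\Xi(\theta)|\le(t/\beta)^\gamma$;
\item if $w\in\Xi(\theta)$ and $Q(w)\ge P(\theta)$ for some $Q\in\cP$, then $\Delta(w,\theta)\le\gamma\log(t/\beta)$.
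\end{itemize}
\end{lemma}
\begin{proof}
For an integer $\lambda\ge L$, consider the following event.
\begin{itemize}
\item[(E1)] Every subinterval of $[0,t)$ of length $\lambda$ contains an occurrence of $m$ in $\theta$.
\item[(E2)] Every excursion $\omega$ in $\theta$ of duration $\ell\ge\lambda$ satisfies $Q\wt{w'}\le\xi^{-\ell}P\wt{\omega}$ for all its rivals $w'$ and all $Q\in\cP$.
\end{itemize}
A maximizer of $Q\wt{w'}$ over $\cP$ can be chosen as a function of the transition counts. For duration $\ell$, it thus suffices to consider $(\ell+1)^{d^2}$ fixed matrices $Q$. A violation of (E2) implies $\|S_Q(\omega)\|\ge\xi^{-\ell/2}$ for one of them. By Lemma~\ref{lem:decay} and Markov's inequality, a violation with given starting time and duration has probability at most $c_1(\ell+1)^{d^2}\xi^{-\ell/2}$. The waiting time for $m$ also has exponential tails. So the event fails with probability at most $c_2te^{-c_3\lambda}$, for some $c_2,c_3>0$. We choose $\lambda=O(\log(t/\beta))$ to make this at most $\beta$, and we work on the event.

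Let $w\in\Xi(\theta)$. By Lemma~\ref{lem:budget}, removing at most $n$ instants leaves at most $n+1$ intervals on which $w\sim\theta$. On each of them, (E1) and Lemma~\ref{lem:unique} show that $w$ is determined by its first and last $\lambda$ modes. Hence
\[
|\Xi(\theta)|\le(t+1)^n\,d^{\,n+2(n+1)\lambda},
\]
which proves the first property.

Within one such interval, call an occurrence of $m$ in $\theta$ a \emph{meeting} if $w$ shows $m$ there too. By Lemma~\ref{lem:unique}, $w$ equals $\theta$ from the first meeting to the last. The occurrences before the first meeting, if there are at least two, span an excursion on which $w$ is a rival. The same holds after the last meeting. If there is no meeting, it holds for all the occurrences in the interval.

Associate with each instant the transition leading to it, and with each excursion of duration $\ell$ its last $\ell$ instants. The instants in $[0,t)$ then fall into three groups:
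\begin{enumerate}
\item those of an excursion between two meetings, where the transitions of $w$ and $\theta$ agree;
\item those of the rival excursions just described that have duration at least $\lambda$, say $D$ instants in total;
\item the remaining instants.
\end{enumerate}
Each interval contributes at most six pieces to the third group: its two ends, two elementary excursions adjacent to the meetings, and two short rival excursions. Each piece has at most $\lambda$ instants. Including the removed instants, the group has at most $7(n+1)\lambda$ elements.

Let $p_*$ be the smallest positive entry of $P$. If $Q(w)\ge P(\theta)$, then (E2) gives
\[
1\le\frac{Q(w)}{P(\theta)}\le\xi^{-D}\,p_*^{-7(n+1)\lambda}.
\]
So $D=O(\lambda)$, and $\Delta(w,\theta)\le D+7(n+1)\lambda=O(\lambda)$.
\end{proof}

\section{Deferred proofs}\label{app:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
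(i) By Lemma~\ref{lem:budget}, almost surely $\theta_{[0,t)}\in\Theta_t\subseteq\Xi(\theta_{[0,t)})$. Since $P\in\cP$, some $Q\in\cP$ satisfies $Q(\hat\theta^t)\ge P(\theta_{[0,t)})$. Now apply Lemma~\ref{lem:good}.

(ii) Let $x_0=0$ and fix the internal randomness of the policy and the estimator. By induction over time, equivalent paths generate the same inputs and outputs, and hence the same estimate. At every instant where they differ, this estimate is wrong for at least one of them.

Suppose $w,w'$ are twins of length $k$, and divide $[0,t)$ into $\lfloor t/k\rfloor$ blocks of length $k$ and a remainder. Fix a block. Pair each path showing $w$ on it with the equivalent path showing $w'$ instead. The second path has at least $P(w')$ times the probability of the first. The expected number of errors in the block is therefore at least $P(w')$ times the probability that the block shows $w$. The latter is bounded below uniformly over the blocks, because the uniform initial law dominates a positive multiple of the stationary law. Summing over the blocks gives $\E_P[\err_t]\ge ct$.

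Suppose now that there are no twins and that $Q$ shadows $P$. Let $w$ be an excursion of length $t$, and let $\theta'$ be a partner of $\theta=w\star w\star\cdots$ as in the definition of a shadow. The two paths never show $m$ on the same window. Otherwise they would do so periodically, and Lemma~\ref{lem:unique} would give $\theta'=\theta$.

Over a common period that is a multiple of $\ell(w)$, the path $\theta'$ thus splits into rivals of $w$. As $\bar Q(\theta')=\bar P(\theta)$, one of these rivals, $w'$, satisfies $Q\wt{w'}\ge P\wt{w}$. Every transition of $\theta'$ has positive probability under $Q$. Hence $\prob_Q[w']\ge c_4\prob_P[w]$ for a constant $c_4>0$ independent of $w$ and $t$. The map $w\mapsto w'$ is injective, so
\[
\E_P[\err_t]+c_4^{-1}\E_Q[\err_t]\ge\sum_w\prob_P[w]\,\Delta(w,w').
\]
Here $L\,\Delta(w,w')$ is at least the number of occurrences of $m$ in $w$. By ergodicity, the probability of seeing $m$ at both ends of $[0,t)$ and on a given window is bounded below, once the window is more than a fixed distance from the ends. The right side therefore grows linearly in $t$.
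\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Recall that $m=1^{2n}$, so the constant path $1^\infty$ contains the marker. For a periodic path $\theta$, let $N(\theta)$ be its matrix of transition frequencies per step. Then
\[
\log\bar P(\theta)=\phi_P(N(\theta)),\qquad\phi_P(N)=\textstyle\sum N_{ij}\log P_{ij},
\]
where the sum runs over the edges of $\cG$.

For almost every $P$, these logarithms are linearly independent over $\mathbb Q$. Indeed, each row has at least two edges, so any one entry can tend to zero while the others stay away from zero. A nontrivial rational combination is therefore a nonzero analytic function of $P$, and it vanishes on a null set.

(i) If $P$ shadows itself, there is a periodic $\theta'\ne1^\infty$ with $\bar P(\theta')=P_{11}$. This is impossible if the logarithms are independent, or if $P_{11}$ is the unique largest entry.

(ii) Let $P$ have independent logarithms, and suppose that $Q$ shadows $P$.

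\emph{Step 1: a linear map on frequencies.} A \emph{circulation} is a matrix supported on the edges of $\cG$ whose $i$th row sum equals its $i$th column sum for all $i$. Its \emph{mass} is the sum of its entries. Let $V$ be the space of rational circulations.

The frequencies of periodic paths containing $m$ span $V$. To see this, note that the circulations positive on every edge span $V$, by strong connectivity. A large integer multiple of such a circulation counts the transitions of an Eulerian circuit, in which we can make the loops at mode $1$ consecutive.

Let $V_Q\subseteq V$ consist of the circulations that vanish wherever $Q$ does, and define $\phi_Q$ on $V_Q$. The definition of a shadow gives $\phi_P(V)\subseteq\phi_Q(V_Q)$, as rational subspaces of $\R$. Since $\phi_P$ is injective on $V$, comparing dimensions shows that $V_Q=V$ and that $\phi_Q$ is injective with the same image. In particular, $Q$ is positive. The rational automorphism $\Lambda=\phi_Q^{-1}\circ\phi_P$ of $V$ satisfies
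\begin{equation}\label{eq:Lambda}
\Lambda N(\theta)=N(\theta')
\end{equation}
for every pair $\theta,\theta'$ in the definition of a shadow. It preserves mass, since it does so on a spanning set. Extending it to the space $V_\R$ of real circulations, we have $\phi_Q=\phi_P\circ\Lambda^{-1}$.

\emph{Step 2: the map preserves entropy.} Let $\cN$ be the polytope of nonnegative circulations of mass one. The conditional entropy
\[
h(N)=-\sum_{i,j}N_{ij}\log\frac{N_{ij}}{\sum_kN_{ik}}
\]
is continuous and concave on $\cN$. Set $h=-\infty$ elsewhere. For a linear functional $\psi(N)=\sum\psi_{ij}N_{ij}$ on $V_\R$, define
\[
F(\psi)=\max_N\{\psi(N)+h(N)\}.
\]
Let $\varrho$ and $r$ be the Perron root and right Perron vector of the matrix with entries $e^{\psi_{ij}}$ on the edges and zero elsewhere. Then $P'_{ij}=e^{\psi_{ij}}r_j/(\varrho r_i)$ defines a positive element of $\cS$, and on $V_\R$,
\begin{equation}\label{eq:normal}
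\psi=\phi_{P'}+(\log\varrho)\cdot\text{mass}.
\end{equation}
By Gibbs' inequality, $\phi_{P'}+h\le0$, with equality at the stationary frequencies of $P'$. Thus $F(\psi)=\log\varrho$. In particular, $F$ is analytic and
\[
F(\phi_P\circ\Lambda^{-1})=F(\phi_Q)=0 .
\]

There are countably many rational automorphisms $\Lambda$. For each of them, the analytic function $P'\mapsto F(\phi_{P'}\circ\Lambda^{-1})$ on the positive matrices vanishes either identically or on a null set. Assume that $P$ avoids all these null sets. Then the function vanishes identically for our $\Lambda$. By \eqref{eq:normal} and preservation of mass, $F(\psi\circ\Lambda^{-1})=F(\psi)$ for every $\psi$. So the closed convex functions $-h\circ\Lambda$ and $-h$ have the same conjugate, and they coincide. That is, $\Lambda\cN=\cN$ and $h\circ\Lambda=h$.

\emph{Step 3: constant paths have constant partners.} Let $E_i=N(i^\infty)$. The average of $E_1,\dots,E_d$ has zero entropy, and hence so does its image under $\Lambda$. This image has at most one nonzero entry in each row. Being a nonnegative circulation, it is supported on some number $k$ of vertex-disjoint cycles.

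The circulations on this support form a space of dimension $k$. It contains the $d$ linearly independent matrices $\Lambda E_i$, since these are nonnegative and average to the image. So $k=d$, and all the cycles are loops. In particular, $\Lambda E_1$ is diagonal.

By \eqref{eq:Lambda}, a partner of $1^\infty$ never switches, so it is $j^\infty$ for some $j\ne1$. But $j^\infty\sim1^\infty$ means that modes $j$ and $1$ have the same transfer function, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
We may assume $\varepsilon<1$. Put $\beta=\varepsilon/3$ and choose $T\ge2$ with $\gamma\log(T/\beta)\le\varepsilon T/3$. On a window with true path $\theta$ and initial state $x$,
\[
y=O(\theta)x+G(\theta)u+\sigma\zeta,
\]
where $\E|\zeta|^2$ is bounded uniformly over the windows. With probability $1-O(\sigma)$, we have $|\sigma\zeta|\le\sqrt\sigma$, and the true path passes the test.

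In that case, if $w\notin\Xi(\theta)$ also passes, then $|fu+zO(\theta)x|\le2\sqrt\sigma$, with $z$, $f$ and $s$ as in the proof of Lemma~\ref{lem:budget}. Condition on $x_0$, the modes, the noise and the dither before instant $s$ of the window. The probability of this inequality is at most
\[
\sup_{a\in\R}\prob\big[|f_se_s-a|\le2\sqrt\sigma\big].
\]
This tends to zero with $\sigma$, because $f_se_s$ has a density.

There are finitely many pairs $(w,\theta)$. For small $\sigma$, the accepted list therefore contains $\theta$ and lies in $\Xi(\theta)$ with probability at least $1-\varepsilon/3$, uniformly over the windows and feedback laws. By Lemma~\ref{lem:good}, the fraction of errors is at most $\varepsilon/3$ with probability at least $1-2\varepsilon/3$. Its expectation is thus at most $\varepsilon$.
\end{proof}

\end{document}
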